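\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}[section]
\newtheorem{assump}{Assumption}
\newtheorem{alg}{Algorithm}
\def\T{\mathrm{T}}
\def\Reg{\operatorname{Reg}}
\def\re{\operatorname{Re}}
\def\one{\mathbf{1}}

\begin{document}

\title{Personalized Dose Finding without Confounder Adjustment:\\ Sharp Minimax Regret for Low-Dimensional Rules\\ under Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Zhu and Zeng proposed to learn, without the propensity score, an optimal dose rule that depends on $d$ linear combinations of the covariates. Their criterion can be inconsistent when the discarded covariates are confounders. We show that the goal is nevertheless attainable, with no smoothness of the propensity score or the prognosis in the covariates, and even when confounders are unmeasured. We assume that the mean outcome is bounded by $M$, that the noise is additive with a law unaffected by the dose, and that each patient's log propensity varies by at most $L$ across doses. We also assume that every patient's loss from a wrong dose lies between $g$ and $Kg$, for a H\"older function $g$ of the dose and the $d$ indices. For Gaussian noise of known variance, the minimax regret is then
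\[
\{1+o(1)\}\,\frac{2KML}{\pi}\,\frac{\log\log n}{\log n}.
\]
For unknown sub-Gaussian noise it is of order $(\log n)^{-1/2}$. Suppose further that the loss is uniformly of order $|a-f_{\mathrm{opt}}|^\kappa$, the rule is $\beta$-H\"older, and the log propensity is $\eta$-H\"older in the dose, $0\le\eta\le1$. If $\kappa\le\eta$, the minimax regret has the randomized-trial order $n^{-\kappa/(2\kappa+1+d/\beta)}$ under unmeasured confounding of any fixed strength. If $\kappa>\eta$ it is logarithmic, and we find its exact order. The estimators maximize a transformed reward and fit no nuisance function.
\end{abstract}

\noindent{\bf keywords} Individualized Dose Rule; Dimension Reduction; Unmeasured Confounding; Propensity Score; Minimax Regret; Weighted Polynomial Inequality.

\section{Introduction}

The right dose of a drug differs between patients, and the data from which it must be learned are often observational. Most methods for individualized dose rules remove confounding by weighting with an estimated propensity score \citep{chen2016,kallus2018} or by fitting the outcome on all covariates. Both steps suffer from the curse of dimensionality. For treatment effects, the attainable accuracy is governed by the smoothness of these nuisance functions \citep{kennedy2024}. Without any smoothness, even a mean potential outcome cannot in general be estimated uniformly consistently \citep{robins1997}.

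\citet{zhou2021} suggested a way around this difficulty. The outcome may depend on all $p$ covariates while the best dose depends on only $d$ linear combinations $B^\T X$. Their direct learning method regresses the outcome on $B^\T X$ and the dose, and is intended to need no propensity score. As Section~\ref{sec:reduced} shows, this regression remains confounded by the discarded covariates. Recent work for binary treatments combines dimension reduction with balancing weights on the full covariate vector, and assumes that all confounders are measured \citep{son2026}. This leaves the original question open: can a low-dimensional optimal dose be learned with no adjustment at all, and how accurately?

When confounders are unmeasured, the usual approach is to bound their strength and report an interval of effects or a conservative rule \citep{kallus2019,marmarelis2023,zhang2026}. The work closest to ours obtains more from the distribution of the outcome. \citet{rosenbaum2010} showed that tests emphasizing large responses can be less sensitive to hidden bias. \citet{howard2021} constructed a test of no effect whose power against a fixed normal shift tends to one at every level of the sensitivity parameter. \citet{dhault2013} identify selection models from the upper tail of the outcome, and \citet{cai2025} characterize classes of outcome distributions for which average effects of a binary treatment are identified without unconfoundedness. The idea that the outcome distribution can overcome bounded selection is due to this literature. We are not aware of minimax regret results of this kind for dose rules.

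In this paper, we answer the question for bounded mean outcomes observed with additive noise, under bounded overlap. We need a quantitative form of the dimension reduction assumption: patients with the same $B^\T X$ must suffer comparable losses from the same wrong dose, whatever their other measured or unmeasured characteristics. Prognosis and dose assignment may depend on those characteristics in a completely irregular way. First, we show that the optimal value can be approached uniformly over this model. We find the minimax rate and, for Gaussian noise of known variance, the exact constant. Second, for dose--response peaks of a given order, we establish a dichotomy. If the log propensity varies near the optimal dose no faster than a multiple of the loss, the rate is that of a randomized trial. This includes kinked peaks with a log propensity that is Lipschitz in the dose. Otherwise the rate is logarithmic. Third, all these conclusions are unchanged if every confounder is measured. We also show that identification can fail without comparable losses or without additive noise.

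\section{Proposed Method}

\subsection{Dose-finding under Confounding}

We observe $n$ independent copies of $(X,A,R)$. The covariate $X$ has an arbitrary law on the unit ball of $\mathbb R^p$, the dose $A$ lies in $[0,1]$, and large outcomes $R$ are preferred. Let $W=(X,U)$, where $U$ is an arbitrary unobserved variable. The potential outcomes and the observed outcome satisfy
\begin{equation}\label{eq:model}
R^*(a)=Q(W,a)+\varepsilon,\qquad R=R^*(A),\qquad \varepsilon\perp\!\!\!\perp A\mid W,\qquad E(\varepsilon\mid W)=0 .
\end{equation}
Thus ignorability holds given $W$, but not necessarily given $X$. The propensity score $\rho(a\mid w)$ is the conditional density of $A$ given $W=w$. We assume that $Q(w,\cdot)$ attains its maximum, and define the loss of a dose and the regret of a rule $\varphi$ by
\[
\Delta(w,a)=\max_{a'}Q(w,a')-Q(w,a),\qquad \Reg(\varphi)=E\,\Delta\{W,\varphi(X)\}.
\]

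\subsection{Dimension Reduction and the Reduced Regression}\label{sec:reduced}

Following \citet{zhou2021}, suppose that a rule $f_{\mathrm{opt}}(x)=f(B^\T x)$ is optimal for every patient, where $B$ is an unknown $p\times d$ matrix with $B^\T B=I$. Their criterion is $E[E\{R\mid B^\T X,A=f(B^\T X)\}]$. It need not equal the value of the rule, even when there is no $U$.

For example, let $X_1$ and $X_2$ be independent, with $X_2=\pm1/2$ equally likely, and let
\[
Q(x,a)=x_2-|a-f(x_1)|/4,\qquad \rho(a\mid x)=1+x_2(2a-1).
\]
Then $E(R\mid X_1,A=a)=(2a-1)/4-|a-f(X_1)|/4$, which is strictly increasing in $a$. Even with the correct $B$, the reduced regression gives every patient the largest dose, whatever $f$ is.

\subsection{Direct Learning with a Transformed Reward}

Divide $[0,1]$ into $J$ bins of length $h=1/J$, and let $I(a)$ be the bin containing $a$. For a function $\Psi$, consider the unweighted criterion
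\begin{equation}\label{eq:D}
D(\varphi)=E\big[\Psi(R)\one\{A\in I(\varphi(X))\}\big]=E\int_{I(\varphi(X))}F(W,a)\,da,
\end{equation}
where
\[
F(w,a)=P_w\{Q(w,a)\}\,\rho(a\mid w),\qquad P_w(q)=E\{\Psi(q+\varepsilon)\mid W=w\}.
\]
We choose $\Psi$ so that, for some $t>0$ and on an interval containing the range of $Q$,
\begin{equation}\label{eq:steep}
P_w'(q)\ge t\,|P_w(q)| .
\end{equation}
A gain in mean outcome then outweighs a change in propensity. Precisely, for $q\le q'$ and $\rho,\rho'>0$,
\begin{equation}\label{eq:compare}
|\log(\rho/\rho')|\le t(q'-q)\quad\Longrightarrow\quad P_w(q')\rho'\ge P_w(q)\rho .
\end{equation}
Indeed, if $P_w(q)>0$ then $P_w(q')\ge e^{t(q'-q)}P_w(q)$. If $P_w(q')<0$ then $P_w(q)\le e^{t(q'-q)}P_w(q')$. In the remaining case $P_w(q)\le0\le P_w(q')$.

The comparison \eqref{eq:compare} holds patient by patient. Since patients with the same $B^\T X$ agree on the best dose, it survives averaging over the confounders. A larger $t$ removes more bias but increases the variance of $\Psi(R)$. The choice $\Psi(y)=e^{ty}$ satisfies \eqref{eq:steep} without knowledge of the noise law. Exponential reward weights are familiar from reinforcement learning \citep{peters2007}. For Gaussian noise, a polynomial that changes sign permits a much larger $t$.

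The sample version of \eqref{eq:D} is
\[
D_n(\varphi)=\frac1n\sum_{i=1}^n\Psi_\Lambda(R_i)\one\{A_i\in I(\varphi(X_i))\},
\]
where $\Psi_\Lambda$ is $\Psi$ clipped to $[-\Lambda,\Lambda]$.

\section{Implementation and Algorithms}

The constants and the noise models (G) and (S) used below are defined in Section~\ref{sec:theory}. Both algorithms search finite nets whose size is exponential in $p$. We make no claim of computational efficiency.

\subsection{Direct Search}

The first algorithm is for sharp peaks, where a fixed $t$ is enough.

\begin{alg}\label{alg:direct} Direct search with an exponential reward.
\begin{enumerate}
\item Take $t\ge 2L/c_0$, $\Psi(y)=e^{ty}$, $J=\lceil n^{1/(2\kappa+1+d/\beta)}\rceil$ and $\Lambda=h^{-\kappa}$.
\item Let $\Phi$ be a smallest $h$-net, in the supremum norm, of the rules $f(B^\T x)$ allowed by Assumption~\ref{a:peak}, consisting of such rules.
\item Return a maximizer $\widehat f(\widehat B^\T x)$ of $D_n$ over $\Phi$.
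\end{enumerate}
\end{alg}

\subsection{Choice of the Transformation}\label{sec:transform}

In general $t$ must grow with $n$. Fix $\xi\in(0,1/20)$ and $b\ge1$, and put $J=\lceil(\log n)^b\rceil$. For unknown sub-Gaussian noise (S), take
\[
\Psi(y)=e^{ty},\qquad t=(\xi\log n)^{1/2}/\sigma .
\]
For Gaussian noise (G), let $P_0$ be the polynomial of Lemma~\ref{lem:poly}(b) with $\zeta=\xi/(2b)$, scaled so that $P_0(1)=1$, and let $r$ be its degree. Let $k$ be the largest odd multiple of $r$ not exceeding $(1-9\xi)\log n/\log\log n$. With $Z$ standard normal and $\mathrm i^2=-1$, take
\begin{equation}\label{eq:gauss}
P(q)=P_0(q/M)^{k/r},\qquad \Psi(y)=E\,P(y+\mathrm i\sigma Z),\qquad t=(1-10\xi)\frac{\pi}{2M}\frac{\log n}{\log\log n}.
\end{equation}

\subsection{Local Reassignment}

When $t$ is large, patients with different prognoses receive very different weights. A maximizer over a fixed class could sacrifice the lightly weighted patients. We therefore improve the rule on one subgroup at a time. The termination argument is the one used in multicalibration \citep{hebert2018}.

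Let $\mathcal B$ be an $h$-net of $\{B:B^\T B=I\}$ in operator norm with $|\mathcal B|\le(3/h)^{pd}$. A \emph{cell} is a nonempty set $\{x:\|x\|\le1,\ \widetilde B^\T x\in\mathcal Q\}$, where $\widetilde B\in\mathcal B$ and $\mathcal Q$ is a half-open cube of the grid $h\mathbb Z^d$. Let $a_1,\ldots,a_J$ be the bin midpoints. The \emph{move} $(S,j,j')$ reassigns to $a_{j'}$ all points of the cell $S$ that currently receive $a_j$.

\begin{alg}\label{alg:local} Local reassignment.
\begin{enumerate}
\item Take $\Psi$ and $J$ from Section~\ref{sec:transform}. Put $\gamma=n^{-2\xi}$, $\Lambda=2n^{1-6\xi}$ and $\varphi\equiv a_1$.
\item While some move increases $D_n(\varphi)$ by more than $3\gamma$, apply one, up to $N_0=\lceil2n^{3\xi}\rceil$ moves.
\item Return $\widehat\varphi=\varphi$.
\end{enumerate}
\end{alg}

The algorithm does not use $L$ or $K$. Its output may involve several projections.

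\section{Theoretical Properties}\label{sec:theory}

Theorem~\ref{thm:exact} gives the minimax regret when nothing is assumed about the shape of the peak. Theorems~\ref{thm:fast} and \ref{thm:slow} give the two sides of the dichotomy, and Proposition~\ref{prop:need} concerns the need for the assumptions. The proofs are in Section~\ref{sec:proofs}.

Throughout, $d\ge1$ and the constants in the assumptions are fixed. The dimension $p>d$ is fixed or grows with $\log p=o(\log n)$. The assumptions hold for every $w=(x,u)$ in a set carrying the law of $W$. We write
\[
\mathcal R_n=\inf_{\widehat\varphi}\sup E\,\Reg(\widehat\varphi),
\]
where the infimum is over all estimated rules and the supremum is over all models \eqref{eq:model} that satisfy the assumptions of the theorem in question.

Assumption~\ref{a:noise} describes the outcome. Assumption~\ref{a:prop} restricts the propensity score only as a function of the dose. Assumption~\ref{a:loss} is the dimension reduction condition.

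\begin{assump}\label{a:noise}
For known $M,\sigma>0$, we have $|Q|\le M$ and one of the following.
\begin{itemize}
\item[(G)] Given $W$, $\varepsilon\sim N(0,\sigma^2)$.
\item[(S)] $E(e^{s\varepsilon}\mid W)\le e^{\sigma^2s^2/2}$ for all real $s$. The law of $\varepsilon$ is otherwise unknown and may depend on $W$.
\end{itemize}
\end{assump}

\begin{assump}\label{a:prop}
For some $L>0$ and $\eta\in[0,1]$, $\rho$ is positive and
\[
|\log\rho(a\mid w)-\log\rho(a'\mid w)|\le L|a-a'|^\eta\qquad(a\ne a').
\]
\end{assump}

\begin{assump}\label{a:loss}
For some $K\ge1$, $\alpha\in(0,1]$ and $H>0$, there are a matrix $B$ with $B^\T B=I$ and a function $g\ge0$ that is $\alpha$-H\"older with constant $H$, such that
\[
g(B^\T x,a)\le\Delta(w,a)\le K\,g(B^\T x,a).
\]
\end{assump}

For $\eta=0$, Assumption~\ref{a:prop} is bounded overlap. For $\eta=1$ it is related to the sensitivity model of \citet{marmarelis2023}. It always implies $e^{-L}\le\rho\le e^L$. Assumption~\ref{a:loss} with $K=1$ allows $Q$ to be an arbitrary baseline plus a H\"older function of $(B^\T x,a)$. With $K>1$, measured and unmeasured variables may also modify the effect of the dose. The optimal dose need not be unique or continuous in $x$.

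\begin{thm}\label{thm:exact}
Under Assumptions~\ref{a:noise}--\ref{a:loss} with $\eta=0$,
\[
\mathcal R_n=\{1+o(1)\}\,\frac{2KML}{\pi}\,\frac{\log\log n}{\log n}\quad\text{in case (G)},\qquad
\mathcal R_n\asymp(\log n)^{-1/2}\quad\text{in case (S)}.
\]
Algorithm~\ref{alg:local} with $b\ge2/\alpha$ attains both rates. In case (G) it attains the constant up to the factor $(1-10\xi)^{-1}$. Both formulas also hold for the submodel with no unmeasured variable.
\end{thm}

We next specify the order of the peak. Let $\mathcal C^\beta_H$ be the class of functions $[-1,1]^d\to[0,1]$ with H\"older norm of order $\beta$ at most $H$.

\begin{assump}\label{a:peak}
For some $\kappa,\beta>0$, $H\ge1$ and $0<c_0<\min(c_1,M)$, there are a matrix $B$ with $B^\T B=I$ and $f\in\mathcal C^\beta_H$ such that
\[
c_0|a-f(B^\T x)|^\kappa\le\Delta(w,a)\le c_1|a-f(B^\T x)|^\kappa .
\]
\end{assump}

A kink has $\kappa=1$ and a nondegenerate smooth maximum has $\kappa=2$. The mean functions in the simulations of \citet{zhou2021} have peaks of orders $1$, $2$ and $4$.

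\begin{thm}\label{thm:fast}
Under Assumptions~\ref{a:noise}, \ref{a:prop} and \ref{a:peak} with $\kappa\le\eta$, in both cases (G) and (S) and for every $L$,
\[
\mathcal R_n\asymp n^{-\kappa/(2\kappa+1+d/\beta)} .
\]
Algorithm~\ref{alg:direct} with fixed $t$ attains this rate. The lower bound holds already for randomized trials with $\rho\equiv1$, known $B$ and no unmeasured variable.
\end{thm}

\begin{thm}\label{thm:slow}
Under Assumptions~\ref{a:noise}, \ref{a:prop} and \ref{a:peak} with $\kappa>\eta$,
\[
\mathcal R_n\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\kappa/(\kappa-\eta)}\quad\text{in case (G)},\qquad
\mathcal R_n\asymp(\log n)^{-\kappa/\{2(\kappa-\eta)\}}\quad\text{in case (S)}.
\]
Algorithm~\ref{alg:local} attains these rates when $b$ is large enough in terms of $(\kappa,\eta,\beta)$. The rates also hold for the submodel with no unmeasured variable.
\end{thm}

\begin{rmk}
The example of Section~\ref{sec:reduced} has $\kappa=\eta=1$. For H\"older $f$ and sub-Gaussian noise, the reduced regression is inconsistent there, whereas Algorithm~\ref{alg:direct} attains the rate of Theorem~\ref{thm:fast} even if $X_2$ is not recorded.
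\end{rmk}

\begin{rmk}
The proof of Theorem~\ref{thm:fast} bounds the regret by $Ce^{Ct^2}n^{-\kappa/(2\kappa+1+d/\beta)}$ for every $t\ge2L/c_0$, with $C$ free of $t$. Strong confounding therefore makes the constant in our bound large. If $L$ and $c_0$ are unknown, the choice $t=(\log\log n)^{1/3}$ loses only a factor $(\log n)^{o(1)}$.
\end{rmk}

\begin{rmk}
Fix $p$ and a model as in Theorem~\ref{thm:fast}. The function $(f',B')\mapsto E|f'(B'^\T X)-f(B^\T X)|^\kappa$ is continuous on a compact set. If it vanishes only when $B'B'^\T=BB^\T$, it follows that $\widehat B\widehat B^\T\to BB^\T$ in probability. Thus the dose subspace is also recovered under unmeasured confounding.
\end{rmk}

\begin{prop}\label{prop:need}
Let $L>0$. In each setting below there are two models that satisfy Assumption~\ref{a:prop} with $\eta=1$, have the same law of $(X,A,R)$, and have optimal doses $f_{\mathrm{opt}}\equiv0$ and $f_{\mathrm{opt}}\equiv1$, respectively.
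\begin{itemize}
\item[(a)] Assumption~\ref{a:noise}(G) holds, and $\Delta(w,a)=c(w)|a-f_{\mathrm{opt}}|$ with $c(w)$ positive but not bounded away from zero.
\item[(b)] $\Delta(w,a)=c|a-f_{\mathrm{opt}}|$ for a constant $c>0$, but in place of additive noise, $R$ is Bernoulli with mean $Q(W,A)$.
\end{itemize}
\end{prop}

\section{Discussion}

Under our assumptions, a low-dimensional optimal dose can be learned without the propensity score, as \citet{zhou2021} hoped. To do so one must use more of the outcome distribution than its mean. The polynomial rate for sharp peaks suggests that the exponential criterion may be of practical use, for instance with their optimization on the Stiefel manifold. We have not studied its finite-sample behaviour.

For smooth peaks, the logarithmic rates show that uniform consistency is possible, but also that good accuracy at realistic sample sizes requires further assumptions. Measuring every confounder does not by itself improve the worst case. Assumptions~\ref{a:loss} and \ref{a:peak} are substantive: unmeasured variables may affect prognosis, prescribing and the size of the loss, but not which dose is best. Exact constants in Theorem~\ref{thm:slow} and extensions to several treatment stages remain open.

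\section{Supplementary Material: Proofs}\label{sec:proofs}

Constants $c,C>0$ may change from line to line and do not depend on $n$, $p$ or the model within its class. All statements are for sufficiently large $n$.

\subsection{Two polynomial inequalities}

The constant $\pi$ in Theorem~\ref{thm:exact} comes from the next lemma. Part (a), used in the lower bound, is a restricted-range inequality of \citet{mhaskar1984}. Part (b), used in the upper bound, is derived from the same measure, known as the Ullman distribution.

\begin{lem}\label{lem:poly}
(a) For every polynomial $P$ of degree at most $N$ and every real $x$,
\[
|P(x)|e^{-\pi N|x|/2}\le\max_{|y|\le1}|P(y)|e^{-\pi N|y|/2}.
\]
(b) For each $\zeta\in(0,1)$ there is an odd real polynomial $P_0(x)=x^jS(x)$ of some degree $r$, with $S>0$ on $\mathbb R$ and $j\le\zeta r$, such that $P_0'\ge(1-\zeta)(\pi r/2)|P_0|$ on $[-1,1]$.
\end{lem}

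\begin{proof}
Let $\nu$ be the mixture, over $s$ uniform on $(0,1)$, of the arcsine laws on $[-s,s]$. The arcsine law has Stieltjes transform $(z^2-s^2)^{-1/2}$ and logarithmic potential $\log\{|z+(z^2-s^2)^{1/2}|/2\}$, where the root is asymptotic to $z$. This potential is continuous and has minimum $\log(s/2)$, attained on $[-s,s]$.

(a) By dominated convergence, $V(z)=\int\log|z-y|\,d\nu(y)$ is continuous on $\mathbb C$. For real $x$,
\[
V(x)-V(0)=\int_0^{\min(|x|,1)}\operatorname{arccosh}(|x|/s)\,ds\le|x|\int_0^1\operatorname{arccosh}(1/v)\,dv=\frac{\pi|x|}2,
\]
with equality for $|x|\le1$. The function $\log|P|-NV$ is subharmonic off $[-1,1]$ and bounded above near infinity. By the maximum principle it is at most its maximum on $[-1,1]$. This gives (a).

(b) Put $G(z)=\int(z-y)^{-1}d\nu(y)=\int_0^1(z^2-s^2)^{-1/2}ds$. For $z$ in the open first quadrant the root is the principal one, so the last integrand has positive real part. By Fatou's lemma, as $z\to x\in(0,1]$ within that quadrant,
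\[
\liminf\re G(z)\ge\int_0^x(x^2-s^2)^{-1/2}ds=\pi/2 .
\]
Fix a small $\theta>0$. By compactness there is $v>0$ such that $\re G(x+\mathrm iv)\ge\pi/2-\theta$ on $[\theta/2,1]$. Also $\re G(x+\mathrm iv)\ge0$ on $(0,1]$.

Let $y_l$ be the $(l-1/2)/N$ quantile of $\nu$, for $l=1,\ldots,N$, and put
\[
S(x)=\prod_{l=1}^N\{(x-y_l)^2+v^2\}.
\]
This polynomial is even and positive. Moreover,
\[
\frac{S'(x)}{2N\,S(x)}=\frac1N\sum_{l=1}^N\re\frac1{x+\mathrm iv-y_l}\longrightarrow\re G(x+\mathrm iv)
\]
uniformly on $[0,1]$, by weak convergence and equicontinuity. Choose $N\ge1/\theta$ so that the error is at most $\theta$, and choose an odd $j\in[2N\theta,2N\theta+2]$.

For $P_0=x^jS$ we have $P_0'/P_0=j/x+S'/S$. This is at least $2N(\pi/2-2\theta)$ on $[\theta/2,1]$, and at least $2N(2-\theta)$ on $(0,\theta/2)$. The degree $r=2N+j$ satisfies $r\le2N(1+2\theta)$ and $j\le2\theta r$. Since $P_0$ is odd, (b) follows for $\theta$ small enough.
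\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:exact} and \ref{thm:slow}}

\begin{lem}\label{lem:transform}
Under Assumption~\ref{a:noise}, the transformations of Section~\ref{sec:transform} satisfy \eqref{eq:steep} on $[-M,M]$. Moreover, for $q$ and $q-h$ in this interval,
\[
P_w(q)-P_w(q-h)\ge n^{-\xi},
\]
and for $|q|\le M$ we have $|P_w(q)|\le n^\xi$ and $E\{\Psi(q+\varepsilon)^2\mid W\}\le n^{1-8\xi}$.
\end{lem}

\begin{proof}
In case (S), $P_w(q)=e^{tq}E(e^{t\varepsilon}\mid W=w)$, and the last factor lies in $[1,n^{\xi/2}]$. The second moment is at most $e^{2tM}n^{2\xi}$. All claims follow because $e^{tM}$ and $1/h$ are $n^{o(1)}$.

In case (G), let $Z'$ be an independent copy of $Z$. The law of $Z'+\mathrm iZ$ is rotation invariant, so
\[
P_w(q)=E\,P\{q+\sigma(Z'+\mathrm iZ)\}=P(q).
\]
As $k/r$ is odd, Lemma~\ref{lem:poly}(b) gives $P'\ge(1-\zeta)\{\pi k/(2M)\}|P|\ge t|P|$ on $[-M,M]$. In particular $P$ is odd and increasing, so $|P|\le1$ there.

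Next, $|P(q)|\ge c^k|q/M|^{\zeta k}$ on $[-M,M]$, and at least half of any interval of length $h$ lies outside $(-h/4,h/4)$. Hence
\[
P(q)-P(q-h)\ge t\int_{q-h}^q|P|\ge\frac{th}2\,c^k\Big(\frac h{4M}\Big)^{\zeta k}\ge n^{-b\zeta-o(1)}\ge n^{-\xi}.
\]
Finally, $|P(z)|\le C^k(1+|z|)^k$ on $\mathbb C$ and $E|Z'+\mathrm iZ|^{2k}=2^kk!$. By Jensen's inequality the second moment is at most $C^kk!\le n^{1-9\xi+o(1)}$.
\end{proof}

Choose $\widetilde B\in\mathcal B$ within $h$ of $B$. Its cells partition the unit ball into at most $Ch^{-d}$ sets, and $B^\T x$ varies by at most $Ch$ on each. For such a cell $S$, call the pair $(S,j)$ \emph{dominated} if there is $j'$ such that
\begin{equation}\label{eq:dom}
\Delta(w,a)-\Delta(w,a')\ge L|a-a'|^\eta/t+h
\end{equation}
for all $w$ with $x\in S$, all $a\in I(a_j)$ and all $a'\in I(a_{j'})$.

\begin{lem}\label{lem:greedy}
Under Assumptions~\ref{a:noise} and \ref{a:prop}, with probability at least $1-\exp(-cn^{4\xi})$, the output of Algorithm~\ref{alg:local} satisfies
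\[
\sum_{(S,j)\ \mathrm{dominated}}\Pr\{X\in S,\ \widehat\varphi(X)=a_j\}\le n^{-\xi+o(1)},
\]
where the probability in the display is over a new patient.
\end{lem}

\begin{proof}
Put $v=n^{1-8\xi}$, so that $\Lambda=2v/\gamma$. For a fixed rule, clipping changes the mean of $D_n$ by at most $v/\Lambda=\gamma/2$. Bernstein's inequality then gives
\[
\Pr\{|D_n(\varphi)-D(\varphi)|>\gamma\}\le2\exp\{-n\gamma^2/(16v)\}=2\exp(-n^{4\xi}/16).
\]
The number of rules reachable in at most $N_0$ moves has logarithm at most $CN_0\,p\log(1/h)=n^{3\xi+o(1)}$. So, with the stated probability, $|D_n-D|\le\gamma$ for all of them.

On this event every accepted move increases $D$ by more than $\gamma$. Since $|D|\le n^\xi$ and $N_0\gamma\ge2n^\xi$, fewer than $N_0$ moves are accepted. Hence no move applied to $\widehat\varphi$ increases $D$ by more than $5\gamma$.

Suppose that \eqref{eq:dom} holds. Apply \eqref{eq:compare} with $q=Q(w,a)$ and $q'=Q(w,a')-h$, and then Lemma~\ref{lem:transform}, to get
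\[
F(w,a')-F(w,a)\ge\rho(a'\mid w)\{P_w(q'+h)-P_w(q')\}\ge e^{-L}n^{-\xi}.
\]
By \eqref{eq:D}, the move $(S,j,j')$ increases $D$ by at least $he^{-L}n^{-\xi}\Pr\{X\in S,\widehat\varphi(X)=a_j\}$. This probability is therefore at most $5e^Ln^{-\xi}/h$. There are at most $Ch^{-d-1}=n^{o(1)}$ pairs.
\end{proof}

Since $\Delta\le2M$, it remains to bound the loss on pairs that are not dominated. In each cell $S$ of positive probability, fix a patient $w_0$ with $x_0\in S$ and an optimal dose $a_*$ for that patient. Let $j'$ index the bin of $a_*$.

\emph{Theorem~\ref{thm:exact}.} We have $g(B^\T x_0,a_*)=0$, so $\Delta(w,a')\le Ch^\alpha$ for $x\in S$ and $a'\in I(a_{j'})$. For $x\in S$ and $a\in I(a_j)$,
\[
g(B^\T x_0,a_j)-Ch^\alpha\le\Delta(w,a)\le Kg(B^\T x_0,a_j)+Ch^\alpha .
\]
If $(S,j)$ is not dominated, the first inequality forces $g(B^\T x_0,a_j)\le L/t+Ch^\alpha$. The second then gives $\Delta(w,a_j)\le KL/t+Ch^\alpha$. Hence, for $b\ge2/\alpha$,
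\[
E\,\Reg(\widehat\varphi)\le KL/t+Ch^\alpha+n^{-\xi+o(1)}=\{1+o(1)\}KL/t .
\]
Substituting $t$ gives both upper bounds. In case (G), $\xi$ may be taken arbitrarily small.

\emph{Theorem~\ref{thm:slow}.} Put $\delta=t^{-1/(\kappa-\eta)}$, and take $b$ so large that $h^{\min(\beta,1)}=o(\delta)$ and $h=o(\delta^\kappa)$. Then $f(B^\T x)=a_*+o(\delta)$ on $S$. Suppose that $\ell=|a_j-a_*|\ge C_*\delta$. The left side of \eqref{eq:dom} is at least $\{c_0-o(1)\}\ell^\kappa$, and the right side is at most
\[
L(2\ell)^\eta\delta^{\kappa-\eta}+h\le\{2LC_*^{-(\kappa-\eta)}+o(1)\}\ell^\kappa .
\]
For a large constant $C_*$, the pair is therefore dominated. On all other pairs the loss is at most $C\delta^\kappa$. Thus $E\,\Reg(\widehat\varphi)\le Ct^{-\kappa/(\kappa-\eta)}$. \qed

\subsection{Confounding that hides a small shift}

The logarithmic lower bounds use a prognostic variable whose law moves with the dose so as to cancel a small dose effect. A Laplace law does this exactly, but it is unbounded. In case (G) we replace it by a bounded law with the same first moments. Moment matching for Gaussian mixtures, paired with unbiased estimation of polynomials, goes back to \citet{lepski1999} and \citet{cai2011}. Here the likelihood ratios must be preserved as well.

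Given $K\ge1$ and $t$, let $\lambda$ be the even continuous function that equals $K$ on $[0,t^{-1/2}]$, equals $1$ on $[2t^{-1/2},\infty)$, and is linear in between. Define the probability density
\[
m(u)\propto\exp\Big\{-t\int_0^{|u|}\frac{dv}{\lambda(v)}\Big\}.
\]
The normalizing integral lies between $2/t$ and $2K/t$. The function $\log m$ is $t$-Lipschitz and equals $-t|u|+O(t^{1/2})$ uniformly in $u$. As $t\to\infty$, the mass of $m$ outside $[-t^{-1/2},t^{-1/2}]$ tends to zero.

\begin{lem}\label{lem:hide}
Fix $M_0,C_0>0$, $K\ge1$ and $\zeta\in(0,1)$. Let
\[
t=(1+\zeta)^3\frac{\pi}{2M_0}\frac{\log n}{\log\log n}\quad\text{in case (G)},\qquad t=\frac{C_1(\log n)^{1/2}}\sigma\quad\text{in case (S)},
\]
where $C_1$ is a large absolute constant. For each $|s|\le C_0/t$ there is a law of $(U,\varepsilon)$, with $|U|\le M_0$, such that the following hold uniformly in $s$ and $s'$.
\begin{itemize}
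\item[(i)] The law of $\varepsilon$ given $U$ satisfies (G) or (S), respectively, and does not depend on $s$.
\item[(ii)] The variable $U$ has a positive density $m_s$ with respect to a measure free of $s$, and $|\log m_s-\log m_{s'}|\le\{1+o(1)\}\,t|s-s'|$.
\item[(iii)] The squared Hellinger distance between the law of $U-s+\varepsilon$ and the corresponding law for $s=0$ is $o(1/n)$.
\item[(iv)] In case (G), $m_s$ is a Lebesgue density and $m_s(u)=\{1+o(1)\}m(u-s)$ uniformly on $[-M_0,M_0]$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Case (G).} Take $\varepsilon$ independent of $U$. Put
\[
k=\lceil(1+\zeta)\log n/\log\log n\rceil,\qquad j=\lceil\zeta k\rceil,\qquad M_1=\pi(k+j)/(2t).
\]
Then $t\asymp k$ and $M_1\to M_0/(1+\zeta)$. For a polynomial $P$ of degree at most $k$, let $\|P\|_*=\max_{|u|\le M_0}|P(u)|e^{-t|u|}$. Lemma~\ref{lem:poly}(a), rescaled to $[-M_1,M_1]$ and applied to $u^jP(u)$, gives
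\[
|P(u)|e^{-t|u|}\le(M_1/|u|)^j\|P\|_* .
\]
Take a subinterval $I$ of $[-M_0,M_0]$ of length $1/t$ containing a point where $\|P\|_*$ is attained. Markov's inequality $\max_I|P'|\le2tk^2\max_I|P|$ shows that $\int_I|P|\ge c\max_I|P|/(tk^2)$. The weight varies by at most a factor $e$ on $I$, so
\[
\|P\|_*\le Ctk^2\int_{-M_0}^{M_0}|P(u)|e^{-t|u|}du .
\]
Combining these bounds with $\log m(u)=-t|u|+O(k^{1/2})$, we obtain
\begin{equation}\label{eq:range}
\int_{|u|>M_0}|P|\,m\le e^{-ck}\int_{|u|\le M_0}|P|\,m .
\end{equation}

Give the polynomials of degree at most $k$ the norm $\int_{-M_0}^{M_0}|P|\,m$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $e_0,\ldots,e_k$ be such a basis. By the Hahn--Banach theorem there are functions $\psi_l$ with $|\psi_l|\le1$ and $\int_{-M_0}^{M_0}e_l\psi_{l'}m=\one(l=l')$. Define, for $|u|\le M_0$,
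\[
m_s(u)=m(u-s)+m(u)\sum_{l=0}^k\psi_l(u)\int_{|v|>M_0}e_l(v)m(v-s)\,dv .
\]
Checking on the basis shows that, for every polynomial $P$ of degree at most $k$,
\begin{equation}\label{eq:moments}
\int_{-M_0}^{M_0}P(u)m_s(u)\,du=\int_{\mathbb R}P(u)m(u-s)\,du .
\end{equation}
Since $\log m$ is $t$-Lipschitz, we have $m(v-s)\asymp m(v)$ and $|m(v-s)-m(v-s')|\le Ct|s-s'|m(v)$. By \eqref{eq:range}, $m_s(u)=m(u-s)\{1+r_s(u)\}$ with
\[
|r_s|\le Cke^{-ck},\qquad|r_s-r_{s'}|\le Cke^{-ck}\,t|s-s'| .
\]
Thus $m_s$ is positive, it integrates to one by \eqref{eq:moments}, and (ii) and (iv) hold.

By \eqref{eq:moments}, the first $k$ moments of $Y_s=(U-s)/\sigma$ do not depend on $s$, and its mean is zero. Also $|Y_s|\le C$. Let $p_s$ be the density of $Y_s+Z$, $\phi$ the standard normal density, and $\mathrm{He}_l$ the Hermite polynomials. Then
\[
p_s(y)/\phi(y)=E\exp(yY_s-Y_s^2/2)=\sum_{l\ge0}E(Y_s^l)\,\mathrm{He}_l(y)/l! .
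\]
Jensen's inequality gives $p_0\ge c\phi$. By orthogonality,
\[
\int\frac{(p_s-p_0)^2}{p_0}\le C\sum_{l>k}\frac{C^{2l}}{l!}=n^{-1-\zeta+o(1)} .
\]
The left side dominates the squared Hellinger distance, which proves (iii).

\emph{Case (S).} Let $V$ have density $(t/2)e^{-t|v-s|}$, and note that $|s|<M_0/2$. If $|V|\le M_0/2$, put $U=V$ and $\varepsilon=0$. Otherwise, given the sign of $V$, the excess $|V|-M_0/2$ is exponential with rate $t$, whatever $s$ is. Let $T$ be the minimum of this excess and $2\log n/t$, and let $\mu\le1/t$ be its mean. Put
\[
U=\operatorname{sign}(V)(M_0/2+\mu),\qquad\varepsilon=\operatorname{sign}(V)(T-\mu).
\]
For $y\ge0$ we have $\Pr(T>y)\le e^{-ty}\one(y<2\log n/t)\le\exp\{-C_1^2y^2/(2\sigma^2)\}$. Hence $T-\mu$ is sub-Gaussian with variance proxy at most $\sigma^2$ when $C_1$ is large, which gives (i). The variable $U$ is a function of $V$ that does not involve $s$, so it inherits the likelihood ratio bound $e^{t|s-s'|}$. This gives (ii). Finally, $U+\varepsilon=V$ except with probability at most $n^{-2}$, and the law of $V-s$ is free of $s$. This gives (iii).
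\end{proof}

We use the lemma as follows. Given a function $s$ on $[0,1]$ with $|s|\le C_0/t$, draw $A$ uniformly and then draw $(U,\varepsilon)$ from the law indexed by $s(A)$. Independently, let $X=(0,\ldots,0,X_p)$ with $X_p$ uniform on $[0,1]$. By Bayes' formula $\rho(a\mid u)\propto m_{s(a)}(u)$, so
\begin{equation}\label{eq:rho}
|\log\rho(a\mid u)-\log\rho(a'\mid u)|\le\{1+o(1)\}\,t\,|s(a)-s(a')| .
\end{equation}
By (iii) and subadditivity of the squared Hellinger distance, the law of $n$ copies of $\{X,A,U-s(A)+\varepsilon\}$ is within $o(1)$ in total variation of its law for $s\equiv0$.

\subsection{Lower bounds in Theorems \ref{thm:exact} and \ref{thm:slow}}\label{sec:lower}

\emph{Theorem~\ref{thm:exact}, case (G).} Fix $M_0<M$, $\zeta\in(0,1)$ and an integer $N\ge2$. Take $t$ from Lemma~\ref{lem:hide}, put $\tau=(1-\zeta)L/t$, and define
\[
g_i(a)=\tau\min\{1,\,2N|a-(i-1/2)/N|\},\qquad i=1,\ldots,N .
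\]
The H\"older constants of these functions tend to zero. At every dose, all but at most one of them equal $\tau$.

For model $i$, use the construction above with $s=g_i$ and $R=U-g_i(A)+\varepsilon$. To obtain the factor $K$, we relabel the latent variable. The map $u\mapsto u-g_i(a)\lambda(u)$ has derivative $1+O(t^{-1/2})$ and sends $[-M_0,M_0]$ onto $[-M_0-g_i(a),M_0-g_i(a)]$. So we may define $U'$ by $U'-g_i(A)\lambda(U')=U-g_i(A)$. With $W=(X,U')$, the model has
\[
Q(w,a)=u'-g_i(a)\lambda(u'),\qquad\Delta(w,a)=g_i(a)\lambda(u').
\]
Assumptions~\ref{a:noise} and \ref{a:loss} hold. By (iv), the density of $U'$ given $A=a$ is
\[
\{1+o(1)\}\,m\{u'-g_i(a)\lambda(u')\}.
\]
Within distance $K\tau$ of $u'$, the slope of $\log m$ is at most $\{1+o(1)\}t/\lambda(u')$ in absolute value. Hence $\log\rho(a\mid u')$ varies in $a$ by at most $t\tau+o(1)\le L$, and Assumption~\ref{a:prop} holds. The displayed density is at most $Cm(u')$, so $E\lambda(U')\to K$.

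In model $i$, the expected regret of any estimator is $\{K-o(1)\}E\,g_i\{\widehat\varphi(X)\}$. The $N$ laws of the data are within $o(1)$ of a common law, and $0\le g_i\le\tau$. The average of the $N$ expected regrets is therefore at least $K\tau\{1-1/N-o(1)\}$. This gives
\[
\liminf_{n\to\infty}\frac{\log n}{\log\log n}\,\mathcal R_n\ge\Big(1-\frac1N\Big)\frac{1-\zeta}{(1+\zeta)^3}\,\frac{2KM_0L}\pi .
\]
Now let $N\to\infty$, $\zeta\to0$ and $M_0\to M$.

\emph{Theorem~\ref{thm:exact}, case (S).} Use the same $g_i$ with $W=(X,U)$ and $Q=u-g_i(a)$. Assumption~\ref{a:prop} follows from \eqref{eq:rho}. The same averaging gives $\mathcal R_n\ge c\tau\ge c(\log n)^{-1/2}$.

\emph{Theorem~\ref{thm:slow}.} Fix $c_2$ and $\theta\in(0,1)$ with
\[
c_0\le c_2(1-\theta)^\kappa,\qquad c_2(1+\theta)^\kappa\le\min(c_1,M).
\]
Let $\chi:\mathbb R\to[0,1]$ be compactly supported, $\theta$-Lipschitz and equal to one on $[-1,1]$. For $0\le y\le\delta\le1/2$, put
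\begin{equation}\label{eq:peaks}
G_y(a)=c_2\big|a-1/2-y\,\chi\{(a-1/2)/\delta\}\big|^\kappa .
\end{equation}
The expression inside the absolute value vanishes at $a=1/2+y$ and has slope in $[1-\theta,1+\theta]$. So $G_y$ obeys the bounds of Assumption~\ref{a:peak} with optimal dose $1/2+y$, and $0\le G_y\le M$. In particular,
\begin{equation}\label{eq:sep}
G_0(a)+G_\delta(a)\ge c_0(\delta/2)^\kappa\qquad\text{for every }a .
\end{equation}

The difference $s=G_\delta-G_0$ equals $\delta^\kappa s_0\{(a-1/2)/\delta\}$ for a fixed compactly supported function $s_0$ that is H\"older of order $\min(\kappa,1)\ge\eta$. Therefore
\[
|s|\le C\delta^\kappa,\qquad|s(a)-s(a')|\le C\delta^{\kappa-\eta}|a-a'|^\eta .
\]
Apply Lemma~\ref{lem:hide} with $M_0=M/2$, $K=1$ and $\zeta=1/2$, and take $\delta=ct^{-1/(\kappa-\eta)}$ with $c$ small. Then $t|s|$ is bounded. The first model uses the shift function zero and $Q=M/2+u-G_0(a)$. The second uses the shift function $s$ and $Q=M/2+u-G_\delta(a)$. By \eqref{eq:rho}, both satisfy all the assumptions.

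In each model, $R+G_0(A)-M/2$ is the shifted variable of Lemma~\ref{lem:hide}(iii). Hence the two laws of the data are within $o(1)$ in total variation. By \eqref{eq:sep}, the two expected regrets add up to at least $\{1-o(1)\}c_0(\delta/2)^\kappa$. This is the required order.

\emph{Removing the unmeasured variable.} We use the random-function device of \citet{robins1997}. Fix $n$ and one of the models above. Split the range of $X_p$ into $N'$ equal intervals, and draw independent copies $u_1,\ldots,u_{N'}$ of the latent variable. On the $l$th interval, use the mean function, propensity score and noise law of a patient with latent value $u_l$. For each draw, this is a model with $W=X$ that satisfies the same assumptions, because the constructions use a function $g$ or $f$ that is constant in $x$.

Average over the draw, and consider the $n$ observations together with a new patient. If their covariates fall in distinct intervals, their joint law is the same as in the latent model. This fails with probability at most $(n+1)^2/N'$. The loss is bounded, so as $N'\to\infty$ the averaged risk converges to the risk in the latent model, uniformly over estimators. All the lower bounds therefore hold without unmeasured variables. \qed

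\subsection{Proof of Theorem \ref{thm:fast}}

\emph{Upper bound.} Write $a_*=f(B^\T x)$, and let $C_t$ denote quantities bounded by $Ce^{Ct^2}$. For the exponential reward,
\[
\log F(w,a_*)-\log F(w,a)=t\Delta(w,a)+\log\{\rho(a_*\mid w)/\rho(a\mid w)\}.
\]
Since $|a-a_*|^\eta\le|a-a_*|^\kappa$ and $tc_0\ge2L$, this lies between $L|a-a_*|^\kappa$ and $(tc_1+L)|a-a_*|^\kappa$. Also $C_t^{-1}\le F\le C_t$. Hence
\[
C_t^{-1}|a-a_*|^\kappa\le F(w,a_*)-F(w,a)\le C_t|a-a_*|^\kappa .
\]
Put $F_*=E\,F\{W,f(B^\T X)\}$. Averaging over the bin of $\varphi(X)$ gives, for every rule $\varphi$,
\begin{equation}\label{eq:calib}
\Reg(\varphi)\le C_t\{F_*-D(\varphi)/h\}+Ch^\kappa,\qquad F_*-D(\varphi)/h\le C_t\{\Reg(\varphi)+h^\kappa\}.
\end{equation}

The class $\mathcal C^\beta_H$ has supremum-norm entropy at most $Ch^{-d/\beta}$ at radius $h/2$ \citep[Theorem 2.7.1]{vdv1996}. Combining this with a net of matrices of radius $ch^{1/\min(\beta,1)}$ gives
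\[
\log(2|\Phi|)\le C\{h^{-d/\beta}+p\log(1/h)\}\le Cnh^{2\kappa+1}.
\]
For every $\varphi$ we have $E[\Psi(R)^2\one\{A\in I(\varphi(X))\}]\le C_th$. The clipping bias is thus at most $C_th/\Lambda$. Bernstein's inequality and a union bound give
\[
E\max_{\varphi\in\Phi}|D_n(\varphi)-D(\varphi)|\le C_t\Big[\frac h\Lambda+\Big\{\frac{h\log(2|\Phi|)}n\Big\}^{1/2}+\frac{\Lambda\log(2|\Phi|)}n\Big]\le C_th^{\kappa+1}.
\]
Some $\varphi_0\in\Phi$ has regret at most $c_1h^\kappa$, and $D_n(\widehat\varphi)\ge D_n(\varphi_0)$. By \eqref{eq:calib}, $E\,\Reg(\widehat\varphi)\le C_th^\kappa$.

\emph{Lower bound.} Let $\rho\equiv1$, let the noise be Gaussian, and let $B$ select the first $d$ coordinates. Let $B^\T X$ be uniform on $[0,d^{-1/2}]^d$, with the other coordinates zero. Split this cube into cubes of side $r$. On the $l$th cube place a rescaled copy $\phi_l$ of a fixed smooth bump with values in $[0,1]$, supported inside the cube and equal to one on the concentric cube of half the side.

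Put $\delta=cr^\beta$. For a binary vector $\omega$, let $y_\omega=\delta\sum_l\omega_l\phi_l$. For small $c$, $1/2+y_\omega\in\mathcal C^\beta_H$. With $G_y$ from \eqref{eq:peaks}, the mean function $Q(x,a)=-G_{y_\omega(B^\T x)}(a)$ satisfies the assumptions.

Changing one coordinate of $\omega$ changes $Q$ by at most $C\delta^\kappa$, and only on one cube and a dose interval of length $C\delta$. The Kullback--Leibler divergence between the two samples is at most $Cnr^d\delta^{2\kappa+1}$. This is at most $1/2$ for a choice of $r$ with $\delta\asymp n^{-1/(2\kappa+1+d/\beta)}$. By \eqref{eq:sep} and Pinsker's inequality, each cube then contributes at least $cr^d\delta^\kappa$ to the regret averaged over $\omega$. Summing over the cubes, as in Assouad's lemma, gives $\mathcal R_n\ge c\delta^\kappa$. \qed

\subsection{Proof of Proposition \ref{prop:need}}

Let $c=\min(1,L)/8$ and $s_i(a)=c|a-i|$ for $i=0,1$. Let $A$ be uniform, and let $X$ be independent of the other variables.

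(a) Given $A=a$, let $U$ have density $\{1+2s_i(a)u\}/2$ on $(-1,1)$, and put
\[
Q(u,a)=M\{u-s_i(a)(1-u^2)\}.
\]
The map $Q(\cdot,a)$ is an increasing bijection onto $(-M,M)$, and the density of $U$ equals $\partial_uQ/(2M)$. So $Q(U,A)$ is uniform and independent of $A$ for both $i$. The loss is $Mc(1-u^2)|a-i|$.

(b) Let $\Pr(U=u\mid A=a)=\{1+4s_i(a)u\}/2$ for $u=\pm1$, and put $Q(u,a)=1/2+u/4-s_i(a)$. Then $\Pr(R=1\mid X,A)=1/2$ for both $i$, and the loss is $c|a-i|$.

In both constructions, $\log\rho(a\mid u)$ is Lipschitz in $a$ with constant at most $8c\le L$. \qed

\end{document}
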